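\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bT}{\overline{\mathbb{T}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\sub}{\mathcal{P}_{\mathrm{sub}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\dv}{div}

\title[The mean field limit for control with stopping]{A direct proof of the mean field limit\\ for control with stopping}
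\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cardaliaguet, Jackson and Souganidis proved that the value of a control problem for $N$ Brownian particles on the torus, which can be both steered and removed, converges uniformly to the value of a control problem for a Fokker--Planck equation with a sink. We give a short proof which uses only the definitions of the two problems. Its main step is an explicit correction that turns each realization of the particle system into an exact solution of the Fokker--Planck equation. For a convex Lagrangian of quadratic growth, and data which are Lipschitz in the position and the measure, the proof gives the rate $N^{-1/(2d+4)}$ and needs no monotonicity of the stopping penalty. When the penalty is non-increasing in the measure, we also recover the time regularity of the values, and show that the limit is the only continuous viscosity solution of the associated quasi-variational inequality.
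\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper concerns a planner who controls the drifts of many diffusing particles and who may, at a price, take particles out of the system. Cardaliaguet, Jackson and Souganidis \cite{CJS} introduced the model and identified its mean field limit by developing a viscosity theory for an infinite-dimensional obstacle problem. Our purpose is to obtain the limit by comparing the two control problems directly.

\subsection*{Statement of the problem}
Let $\sub$ be the set of sub-probability measures on $\T^d=\R^d/\Z^d$, with the distance
\[
\bd(m,n)=\sup\Big\{\int_{\T^d}f\,d(m-n):\ \|f\|_\infty+\|Df\|_\infty\le1\Big\}.
\]
We are given a horizon $T>0$, a Lagrangian $L:\T^d\times\R^d\times\sub\to\R$, a stopping penalty $\Psi:\T^d\times\sub\to\R$ and a terminal cost $G:\sub\to\R$.

Fix $K\le N$, $t_0\in[0,T]$, $\bx\in(\T^d)^K$ and independent Brownian motions $W^1,\dots,W^K$. A control consists of square-integrable progressive drifts $a^i$ and of stopping times $\tau^i$ with values in $[t_0,T]\cup\{\infty\}$, all relative to the joint filtration of the $W^i$. It determines
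\begin{equation}\label{dyn}
X^i_t=x^i+\int_{t_0}^ta^i_s\,ds+\sqrt2\,(W^i_t-W^i_{t_0})
\end{equation}
and the measures $m^N_t=\frac1N\sum_i\delta_{X^i_t}1_{t<\tau^i}$ and $m^N_{t-}=\frac1N\sum_i\delta_{X^i_t}1_{t\le\tau^i}$. The value $V^{N,K}(t_0,\bx)$ is the infimum over controls of $\E[\cJ^N]$, where
\begin{equation}\label{costN}
\cJ^N=\frac1N\sum_{i}\Big(\int_{t_0}^{\tau^i\wedge T}L(X^i_t,a^i_t,m^N_t)\,dt+\Psi(X^i_{\tau^i},m^N_{\tau^i-})1_{\tau^i\le T}\Big)+G(m^N_T).
\end{equation}
In particular, $V^{N,0}=G(0)$. We write $m^{N,K}_{\bx}=\frac1N\sum_{i=1}^K\delta_{x^i}$.

\subsection*{The mean field problem}
By a \emph{triple} $(m,\alpha,\mu)$ on $[t_0,T]$ we mean a c\`adl\`ag path $m$ in $\sub$ with a specified initial value $m_{t_0-}\in\sub$, a vector field $\alpha\in L^2(dm_t\,dt)$, and a non-negative measure $\mu$ on $[t_0,T]\times\T^d$ of mass at most one. Its cost is
\[
J(m,\alpha,\mu)=\int_{t_0}^T\!\!\int_{\T^d}L(x,\alpha(t,x),m_t)\,dm_t\,dt+\int_{[t_0,T]\times\T^d}\Psi(x,m_{t-})\,d\mu+G(m_T).
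\]
The triple is \emph{admissible} if $\partial_tm-\Delta m+\dv(m\alpha)=-\mu$, meaning that, for all smooth $\phi$,
\begin{equation}\label{FP}
\int\phi(T,\cdot)\,dm_T-\int\phi(t_0,\cdot)\,dm_{t_0-}=\int_{t_0}^T\!\!\int(\partial_t\phi+\Delta\phi+\alpha\cdot D\phi)\,dm_t\,dt-\int\phi\,d\mu.
\end{equation}
Taking $\phi=1$ shows that the bound on the mass of $\mu$ is no restriction for solutions of \eqref{FP}. The mean field value $U(t_0,m_0)$ is the infimum of $J$ over admissible triples with $m_{t_0-}=m_0$.

Formally, $U$ solves the quasi-variational inequality
\begin{equation}\label{QVI}
\begin{cases}
\cH[U]\le0,\qquad U(t,m)\le U(t,n)+\int\Psi(x,m)\,d(m-n)\ \text{ for all }n\le m,\\[1mm]
\cH[U]=0\ \text{ where the second inequality is strict for all }n\le m,\ n\ne m,\\[1mm]
U(T,m)=G_\Psi(m):=\inf_{n\le m}\big\{G(n)+\int\Psi(x,m)\,d(m-n)\big\}.
\end{cases}
\end{equation}
Here $H(x,p,m)=\sup_a\{-p\cdot a-L(x,a,m)\}$ and
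\[
\cH[\Phi](t,m)=-\partial_t\Phi(t,m)+\int_{\T^d}\Big(-\Delta_x\frac{\delta\Phi}{\delta m}(t,m,x)+H\Big(x,D_x\frac{\delta\Phi}{\delta m}(t,m,x),m\Big)\Big)\,dm(x).
\]

\subsection*{The main results}
The hypotheses are stated in Section \ref{sec.prelim}. Condition \eqref{A} says that $L$ is convex with quadratic growth in $a$, and that the data are Lipschitz in $(x,m)$. Condition \eqref{M} says that $\Psi$ is non-increasing in $m$. Both follow from the standing assumptions of \cite{CJS}. Our principal result contains the convergence theorem \cite[Theorem 1.3]{CJS}.

\begin{theorem}\label{thm.conv}
Assume \eqref{A}. There is a constant $C$ such that, for every $N\ge1$,
\[
\max_{1\le K\le N}\ \sup_{(t,\bx)\in[0,T]\times(\T^d)^K}\big|V^{N,K}(t,\bx)-U(t,m^{N,K}_{\bx})\big|\le CN^{-1/(2d+4)}.
\]
\end{theorem}

The idea of the proof is as follows. Under any control, the empirical measure satisfies \eqref{FP} up to a martingale of size $N^{-1/2}$. We mollify in space and subtract the solution $z$ of the heat equation driven by the mollified martingale. The result solves \eqref{FP} exactly, but may be negative. Adding a constant larger than $\|z\|_\infty$ restores positivity and preserves the equation. The mass added in this way carries no flux, so Jensen's inequality controls the running cost. No removal is moved in time, so the Lipschitz continuity of $\Psi$ controls the penalty. After normalizing the mass, every realization of the particle system thus gives a mean field competitor (Lemma \ref{lem.correct}).

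For the opposite inequality, the same lemma, used with $z=0$, lets us replace a mean field control by one with a piecewise smooth drift and finitely many removal times. Independent particles can follow such a control by tossing coins. Both constructions move the initial measure slightly, which we compensate by translating trajectories.

The other two main theorems of \cite{CJS} are ingredients of the convergence proof given there. Here they are completed after Theorem \ref{thm.conv}, and with its help.

\begin{theorem}\label{thm.lip}
Assume \eqref{A} and \eqref{M}. There is a constant $C$ such that, for all $K,K'\le N$ and all values of the arguments,
\begin{align*}
|V^{N,K}(t,\bx)-V^{N,K'}(s,\by)|&\le C\big(\bd(m^{N,K}_{\bx},m^{N,K'}_{\by})+|t-s|^{1/2}\big),\\
|U(t,m)-U(s,n)|&\le C\big(\bd(m,n)+|t-s|^{1/2}\big).
\end{align*}
For $s=t$, both estimates hold under \eqref{A} alone.
\end{theorem}

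\begin{theorem}\label{thm.visc}
Assume \eqref{A} and \eqref{M}. Then $U$ is a viscosity solution of \eqref{QVI} in the sense of Definition \ref{def.visc}. It lies above every sub-solution and below every super-solution. In particular, it is the only continuous viscosity solution.
\end{theorem}

Uniqueness is obtained in \cite[Theorem 1.2]{CJS} among solutions which are Lipschitz in $m$. Condition \eqref{M} cannot simply be omitted from the last two theorems. Indeed, let $L=|a|^2/2$, $\Psi(x,m)=m(\T^d)$ and $G(m)=2m(\T^d)$. For a probability measure $m$ we have $U(T,m)=1$, while removing all the mass at a constant rate gives $U(t,m)\le1/2$ for $t<T$.

We do not claim that the exponent in Theorem \ref{thm.conv} is sharp. Nor do we reprove two auxiliary results of \cite{CJS} which our argument does not need: the existence of optimal mean field controls, and the comparison principle for Lipschitz, possibly non-convex, Hamiltonians.

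\subsection*{Related literature}
The closest work is \cite{CJS}, which followed a study of absorption at a boundary \cite{CJSabs}. Its proof combines maximum principle estimates for a hierarchy of obstacle problems, optimality conditions for a twice regularized mean field problem, and a comparison principle with singular test functions on $H^{-1}$. Our proof of Theorem \ref{thm.conv} uses no Hamilton--Jacobi equation, no dynamic programming and no optimal control.

Without stopping, convergence was proved by weak convergence methods in \cite{BDF,Lac,DPT}, and rates were obtained in \cite{CDJS,DDJ}. Munoz \cite{Mun} found the sharp rates for Lipschitz costs (up to a logarithm if $d=1$) by building a Fokker--Planck competitor from each realization of the particle system. Our lower bound follows this strategy. The competitor in \cite{Mun} is repeatedly recoupled to the particles by optimal transport and is estimated by a Gronwall argument. Ours is given by a formula and accommodates the sink at no extra effort, but yields a worse exponent. Two of its ingredients are classical: subtracting a stochastic convolution to obtain a pathwise equation \cite{DZ}, and mollifying a density together with its flux \cite[Section 8.1]{AGS}.

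For mean field stopping with uncontrolled drift, limit theorems are due to Talbi, Touzi and Zhang \cite{TTZ}, by viscosity methods, and to He \cite{He} and Bayraktar, Ekren and He \cite{BEH}, by compactness. Moving stopping decisions to a time grid and using independent copies, as in our upper bound, are also steps in the compactness approach.

The proof of Theorem \ref{thm.visc} adapts known tools. Comparing each semi-solution with the value function, and averaging particle values against product measures, are ideas found in \cite{CGKPR}; for the latter see also \cite{CDJS}. We also use a negative Sobolev penalization, as in \cite{SY}, and the bump construction from Perron's method \cite{Ish}.

\subsection*{Organization of the paper}
Section \ref{sec.prelim} contains the assumptions and two elementary estimates. Section \ref{sec.V} treats the regularity of $V^{N,K}$. The correction lemma and its consequences for $U$ occupy Section \ref{sec.U}. Theorems \ref{thm.conv} and \ref{thm.lip} are proved in Section \ref{sec.limit}, and Theorem \ref{thm.visc} in Section \ref{sec.visc}. Lemma \ref{lem.time} and Section \ref{sec.visc} are not needed for Theorem \ref{thm.conv}.

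\section{Notation, preliminaries, and assumptions}\label{sec.prelim}

\subsection*{Notation}
Constants $C$ depend only on $d$, $T$ and the data. We write $|x-y|$ for the distance on $\T^d$, and identify absolutely continuous measures with their densities. The space $(\sub,\bd)$ is compact. Let $P_s=e^{s\Delta}$ be the heat semigroup, with kernel $\Gamma_s$. For $k\in\Z^d$, put $e_k(x)=e^{-2\pi\mathrm{i}k\cdot x}$ and $\lambda_k=4\pi^2|k|^2$. For $0<\eta\le1$ and $m\in\sub$,
\begin{equation}\label{heat}
\int|x|\,\Gamma_{\eta^2}(x)\,dx\le C\eta,\qquad\bd(P_{\eta^2}m,m)\le C\eta,\qquad\sum_k(1+|k|)e^{-\lambda_k\eta^2}\le C\eta^{-d-1}.
\end{equation}
We set $\eps_N=N^{-1/(2d+4)}$, so that $N^{-1/2}\eps_N^{-d-1}=\eps_N$.

\subsection*{Standing assumptions}
Throughout the paper we assume that
\begin{equation}\label{A}\tag{A}
\begin{cases}
L\text{ is continuous, convex in }a,\text{ and }\ C^{-1}|a|^2-C\le L(x,a,m)\le C(1+|a|^2),\\[1mm]
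|L(x,a,m)-L(y,a,n)|\le C(1+|a|)\big(|x-y|+\bd(m,n)\big),\\[1mm]
\Psi\text{ and }G\text{ are Lipschitz continuous}.
\end{cases}
\end{equation}
Where indicated, we also assume that
\begin{equation}\label{M}\tag{M}
\Psi(x,m)\le\Psi(x,n)\quad\text{whenever }n\le m.
\end{equation}

The hypotheses of \cite{CJS} include \eqref{M} and the last line of \eqref{A}. There $L(x,a,m)=\sup_p\{-p\cdot a-H(x,p,m)\}$, and the inequalities in the first two lines of \eqref{A} are imposed on $H(x,p,m)$. They pass to $L$. Indeed, conjugation preserves two-sided quadratic bounds. A maximizer $p$ for $L(x,a,m)$ therefore satisfies $|p|\le C(1+|a|)$, and $L(x,a,m)-L(y,a,n)\le H(y,p,n)-H(x,p,m)$.

Since the data are bounded below and one may always choose zero drift and no removal, $|U|\le C$ and $|V^{N,K}|\le C$.

\subsection*{A cemetery point}
Let $\bT=\T^d\cup\{\dagger\}$, where $|x-\dagger|=\sqrt d$ for $x\in\T^d$, and $\dagger+v=\dagger$ for $v\in\R^d$. Functions on $\T^d$, including $L$ and $\Psi$, are extended by zero at $\dagger$. For $m\in\sub$, let $\ov m=m+(1-m(\T^d))\delta_\dagger$. Kantorovich duality, with test functions normalized to vanish at $\dagger$, shows that the $1$-Wasserstein distance $\bd_1$ on $\bT$ satisfies
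\begin{equation}\label{equiv}
\bd(m,n)\le\bd_1(\ov m,\ov n)\le(1+\sqrt d)\,\bd(m,n).
\end{equation}
For $\bx\in\bT^N$, put $m_{\bx}=\frac1N\sum_{x^i\ne\dagger}\delta_{x^i}$, and let $V^N(t,\bx)$ be $V^{N,K}(t,\cdot)$ evaluated at the $K$ coordinates of $\bx$ which lie in $\T^d$. This function is symmetric in $\bx$.

The value is unchanged if controls may also depend on a random element independent of the Brownian increments which drive these $K$ particles after $t_0$. To see this, freeze that element and use Fubini's theorem. Hence we may use controls adapted to $W^1,\dots,W^N$ for every $\bx\in\bT^N$, and $V^N$ depends on $t_0$ and $T$ only through $T-t_0$.

\begin{lemma}\label{lem.sample}
If $\bxi=(\xi^1,\dots,\xi^N)$ has law $\ov m^{\otimes N}$, then $\E\,\bd(m_{\bxi},m)\le C\eps_N$. This remains true if one coordinate of $\bxi$ is replaced by any fixed point of $\bT$.
\end{lemma}

\begin{proof}
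By \eqref{heat}, $\bd(m_{\bxi},m)\le C\eta+\sum_ke^{-\lambda_k\eta^2}|\int e_k\,d(m_{\bxi}-m)|$. Each integral is centered and has variance at most $1/N$. Take $\eta=\eps_N$. Changing one coordinate moves $m_{\bxi}$ by at most $2/N$.
\end{proof}

\subsection*{Populations}
The following notation covers both problems. A \emph{population} $(X,a,\tau)$ is a measurable family, indexed by a probability space $(I,\pi)$, of continuous paths $X:[t_0,T]\to\bT$, functions $a\in L^2(t_0,T;\R^d)$ and times $\tau\in[t_0,T]\cup\{\infty\}$. We require $\int\|a\|^2d\pi<\infty$, where $\|a\|$ is the $L^2$ norm, but no relation between $X$ and $a$. The triple $(m,\alpha,\mu)$ of the population is defined, for Borel sets $A\subset\T^d$ and $B\subset[t_0,T]\times\T^d$, by
\begin{gather*}
m_t(A)=\pi(X_t\in A,\ t<\tau),\qquad m_{t-}(A)=\pi(X_t\in A,\ t\le\tau),\\
\int_A\alpha(t,\cdot)\,dm_t=\int a_t1_{X_t\in A,\,t<\tau}\,d\pi,\qquad\mu(B)=\pi\big(\tau\le T,\ (\tau,X_\tau)\in B\big).
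\end{gather*}
The cost of the population is
\[
\cJ(X,a,\tau)=\int_I\Big(\int_{t_0}^{\tau\wedge T}L(X_t,a_t,m_t)\,dt+\Psi(X_\tau,m_{\tau-})1_{\tau\le T}\Big)d\pi+G(m_T).
\]
The values of $a$ after $\tau$ and on $\{X=\dagger\}$ play no role, and we always take them to be zero. Since $\alpha$ is a conditional mean of $a$, Jensen's inequality and the coercivity of $L$ give
\begin{equation}\label{jensen}
J(m,\alpha,\mu)\le\cJ(X,a,\tau),\qquad\int_{t_0}^T\!\!\int|\alpha|^2dm_t\,dt\le\int\|a\|^2d\pi\le C\big(C+\cJ(X,a,\tau)\big).
\end{equation}
Each realization of the particle system is a population with $\pi$ uniform on $\{1,\dots,N\}$, and its cost is $\cJ^N$.

\begin{lemma}\label{lem.move}
Let $(X,a,\tau)$ be a population, let $X'$ be another measurable family of continuous paths indexed by $I$, and put $R=\sup_t|X_t-X'_t|$. Then
\[
\cJ(X',a,\tau)\le\cJ(X,a,\tau)+C\int(1+\|a\|)\Big(R+\int R\,d\pi\Big)d\pi.
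\]
\end{lemma}

\begin{proof}
The measures $m_t$ and $m_{t-}$ move by at most $\int R\,d\pi$. Thus \eqref{A} handles $G$ and all indices for which both paths lie in $\T^d$. If both paths equal $\dagger$, both individual costs vanish. Otherwise $R\ge1$, and the individual cost increases by at most $C$: if $X'=\dagger$, it goes from at least $-C$ to $0$, and if $X=\dagger$, then $a=0$ and it goes from $0$ to at most $C$.
\end{proof}

\section{The regularity of $V^{N,K}$}\label{sec.V}

Regularity in space comes from using one control at two initial configurations.

\begin{lemma}\label{lem.space}
For $t_0\in[0,T]$ and $\bx,\by\in\bT^N$, we have $|V^N(t_0,\bx)-V^N(t_0,\by)|\le C\bd(m_{\bx},m_{\by})$.
\end{lemma}

\begin{proof}
Take an $\eps$-optimal control for $\bx$, with $\eps\le1/N$. By \eqref{jensen}, $\frac1N\sum_j\E\|a^j\|^2\le C$. We claim that $\E\|a^i\|^2\le C$ for each $i$.

Replace $a^i$ by zero, keeping the other drifts and all the stopping times as the same random variables. With the paths held fixed, this lowers $\cJ^N$ by at least $(C^{-1}\|a^i\|^2-C)/N$. By Lemma \ref{lem.move}, the resulting change of the single path $X^i$ raises the expected cost by at most $\frac CN(1+\frac1N\sum_j\E\|a^j\|)\le C/N$. The total expected gain cannot exceed $1/N$, which proves the claim.

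Now apply the original control from $\by$. By \eqref{dyn}, the two paths with index $i$ stay at distance $|x^i-y^i|$. Lemma \ref{lem.move} and the claim give
\[
V^N(t_0,\by)\le V^N(t_0,\bx)+\eps+\frac CN\sum_{i=1}^N|x^i-y^i|.
\]
By Birkhoff's theorem, the minimum of $\frac1N\sum_i|x^i-y^i|$ over relabelings of $\by$ is $\bd_1(\ov m_{\bx},\ov m_{\by})$. Let $\eps\to0$, use \eqref{equiv}, and exchange $\bx$ and $\by$.
\end{proof}

For regularity in time, we use \eqref{M} to merge the last removals into one.

\begin{lemma}\label{lem.time}
Assume also \eqref{M}. For $0\le t<t+h\le T$, we have $|V^N(t,\bx)-V^N(t+h,\bx)|\le C\sqrt h$.
\end{lemma}

\begin{proof}
We view $V^N(t+h,\bx)$ as the value of the problem on $[t,T']$, where $T'=T-h$. Extending a control from $[t,T']$ to $[t,T]$ with zero drift and no further removal adds at most $C\sqrt h$ to its expected cost. This gives one inequality.

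Conversely, take an $\eps$-optimal control on $[t,T]$, with $\eps\le1$. Follow it on $[t,T')$, and at time $T'$ remove a subset of the survivors which minimizes the penalty plus the terminal cost. This is a control on $[t,T']$. In each realization it does at least as well as removing $B=\{i:x^i\ne\dagger,\ T'\le\tau^i\le T\}$ at time $T'$.

Put $R^i=\sup_{T'\le s\le T}|X^i_s-X^i_{T'}|$ and $\ov R=\frac1N\sum_iR^i$. By \eqref{jensen}, $\E\ov R\le C\sqrt h$. For $i\in B$, the measure $n^i=\frac1N\sum_{x^j\ne\dagger}\delta_{X^j_{T'}}1_{\tau^j\ge\tau^i}$ lies below $m^N_{T'-}$, so
\[
\Psi(X^i_{T'},m^N_{T'-})\le\Psi(X^i_{T'},n^i)\le\Psi(X^i_{\tau^i},m^N_{\tau^i-})+C(R^i+\ov R).
\]
The measure left after removing $B$ is within $\ov R$ of $m^N_T$, and the discarded running cost is at least $-Ch$. Hence $V^N(t+h,\bx)\le V^N(t,\bx)+\eps+C\sqrt h$.
\end{proof}

\section{The mean field problem}\label{sec.U}

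\subsection*{Correcting an approximate solution}
The \emph{defects} of a triple are the functions
\[
M^k_t=\int e_k\,d(m_t-m_{t_0-})-\int_{t_0}^t\!\int(\Delta e_k+\alpha\cdot De_k)\,dm_s\,ds+\int_{[t_0,t]\times\T^d}e_k\,d\mu,\qquad k\in\Z^d.
\]
For $\phi=\chi(t)e_k(x)$, identity \eqref{FP} reads $\chi(T)M^k_T=\int_{t_0}^T\chi'(t)M^k_t\,dt$. Such functions span a dense set of test functions, and $M^k$ is right-continuous. A triple is therefore admissible if and only if all its defects vanish on $[t_0,T]$.

The next lemma is deterministic, and is the main step of the paper.

\begin{lemma}\label{lem.correct}
Let $(m,\alpha,\mu)$ be a triple whose defects are continuous and vanish at $t_0$. Let $0<\eta\le1$, and suppose that
\[
\kappa:=\eta+4\sum_ke^{-\lambda_k\eta^2}\sup_t|M^k_t|<\infty.
\]
Then there is an admissible triple $(\rho,b,\nu)$ such that $\bd(\rho_{t_0-},m_{t_0-})\le C\kappa$ and
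\[
J(\rho,b,\nu)\le J(m,\alpha,\mu)+C\kappa\Big(1+\int_{t_0}^T\!\!\int|\alpha|\,dm_t\,dt\Big).
\]
\end{lemma}

\begin{proof}
The function $z^k_t=M^k_t-\lambda_k\int_{t_0}^te^{-\lambda_k(t-s)}M^k_s\,ds$ satisfies
\[
z^k_t+\lambda_k\int_{t_0}^tz^k_s\,ds=M^k_t\qquad\text{and}\qquad|z^k_t|\le2\sup_s|M^k_s|.
\]
Hence $z_t(x)=\sum_ke^{-\lambda_k\eta^2}z^k_t\,e_{-k}(x)$ is real and continuous, vanishes at $t_0$, and obeys $|z|\le\kappa/2$. Put $r=\kappa-z\in[\kappa/2,2\kappa]$, $\theta=(1+2\kappa)^{-1}$, $P=P_{\eta^2}$ and $\Gamma=\Gamma_{\eta^2}$. With $P$ acting in space only, define
\begin{equation}\label{correct}
\rho_t=\theta(Pm_t+r_t),\qquad b\rho=\theta P(\alpha m),\qquad\nu=\theta P\mu,\qquad\rho_{t_0-}=\theta(Pm_{t_0-}+\kappa).
\end{equation}
Then $\rho$ is a c\`adl\`ag path in $\sub$, with density at least $\theta\kappa/2$. The constant $\kappa$ solves the heat equation, so the $k$-th defect of $(\rho,b,\nu)$ is
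\[
\theta e^{-\lambda_k\eta^2}\Big(M^k_t-z^k_t-\lambda_k\int_{t_0}^tz^k_s\,ds\Big)=0.
\]
By \eqref{heat} and $1-\theta\le2\kappa$,
\begin{equation}\label{close}
\bd(\rho_t,m_t)+\bd(\rho_{t-},m_{t-})\le C\kappa\qquad\text{for all }t\in[t_0,T].
\end{equation}

The vector $b(t,x)$ is the average of the vectors $\alpha(t,y)$, with weights $\Gamma(x-y)\,dm_t(y)$, and of the vector $0$, with weight $r_t(x)$. By convexity,
\[
L(x,b(t,x),\rho_t)\,\rho_t(x)\le\theta\int L(x,\alpha(t,y),\rho_t)\,\Gamma(x-y)\,dm_t(y)+\theta\,r_t(x)L(x,0,\rho_t).
\]
The same inequality with $|a|^2$ in place of $L$ shows that $b\in L^2(d\rho_t\,dt)$, so $(\rho,b,\nu)$ is admissible. Integrating in $x$ and using \eqref{A}, \eqref{heat} and \eqref{close}, we get
\[
\int L(x,b,\rho_t)\,d\rho_t\le\theta\int L(y,\alpha,m_t)\,dm_t+C\kappa\Big(1+\int|\alpha|\,dm_t\Big).
\]
Likewise, $G(\rho_T)\le G(m_T)+C\kappa$ and
\[
\int\Psi(x,\rho_{t-})\,d\nu=\theta\iint\Psi(x,\rho_{t-})\,\Gamma(x-y)\,dx\,d\mu(t,y)\le\theta\int\Psi(y,m_{t-})\,d\mu+C\kappa.
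\]
The two integrals multiplied by $\theta$ on the right are bounded below by $-C$, so replacing $\theta$ by $1$ costs at most $C\kappa$.
\end{proof}

\subsection*{Elementary controls}
We call an admissible triple $(\rho,b,\nu)$ \emph{elementary} if all $\rho_t$ and $\rho_{t-}$ have smooth positive densities, and there is a grid $t_0<\dots<t_n=T$ such that $\nu$ is carried by the grid times and $\rho,b$ extend smoothly from each $[t_j,t_{j+1})\times\T^d$ to its closure. In that case $\nu=\sum_j\delta_{t_j}\otimes(\rho_{t_j-}-\rho_{t_j})$.

\begin{lemma}\label{lem.elem}
For $(t_0,m_0)\in[0,T]\times\sub$ and $\eps>0$, there is an elementary triple with $\bd(\rho_{t_0-},m_0)\le\eps$ and $J(\rho,b,\nu)\le U(t_0,m_0)+\eps$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem.correct} to a nearly optimal admissible triple, for which $\kappa=\eta$, with $\eta$ small. It suffices to approximate the cost of the resulting triple \eqref{correct} by the costs of elementary triples with the same initial value. If $t_0=T$ it is already elementary, so let $t_0<T$.

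The density $\rho$ is bounded and bounded away from zero, and the flux $w=b\rho$ belongs to $L^2(t_0,T;C^1)$. Disintegrating $\mu$ with respect to its time marginal $\sigma$ gives $\nu=g_s(x)\,dx\,\sigma(ds)$, where $g_s\ge0$ is bounded in every $C^l$ uniformly in $s$. Duhamel's formula reads
\[
\rho_t=P_{t-t_0}\rho_{t_0-}-\int_{t_0}^tP_{t-s}\dv w_s\,ds-\int_{[t_0,t]}P_{t-s}g_s\,\sigma(ds).
\]
Choose smooth fields $w^n\to w$ in $L^2(t_0,T;C^1)$. Take the grid of mesh $h=(T-t_0)/n$, and let $\lceil s\rceil$ be the first grid time which is at least $s$. We postpone each removal from $s$ to $\lceil s\rceil$ by setting $\rho^n_{t_0-}=\rho_{t_0-}$ and
\[
\rho^n_t=P_{t-t_0}\rho_{t_0-}-\int_{t_0}^tP_{t-s}\dv w^n_s\,ds-\int_{\{\lceil s\rceil\le t\}}P_{t-s}g_s\,\sigma(ds).
\]
These functions are uniformly bounded and have integral at most one. Moreover, $\rho^n\ge\rho-o(1)$ uniformly, so they are uniformly positive for large $n$. With
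\[
b^n=\frac{w^n}{\rho^n},\qquad\nu^n=\int\delta_{\lceil s\rceil}\otimes P_{\lceil s\rceil-s}g_s\ \sigma(ds),
\]
the triple $(\rho^n,b^n,\nu^n)$ is elementary.

The set $\{s:\lceil s\rceil<t\}=\{s:\lceil s\rceil<\lceil t\rceil\}$ contains $[t_0,t-h)$ and is contained in $[t_0,t)$. Comparing the two Duhamel formulas, we find that, for each $t$ and uniformly in $x$,
\[
\rho^n_{t-}\to\rho_{t-},\qquad\rho^n_{\lceil t\rceil-}\to\rho_{t-},\qquad\rho^n_T\to\rho_T.
\]
Thus the terminal costs converge and, by dominated convergence,
\[
\int\Psi(x,\rho^n_{t-})\,d\nu^n=\iint\Psi(x,\rho^n_{\lceil s\rceil-})\,P_{\lceil s\rceil-s}g_s(x)\,dx\,\sigma(ds)\to\int\Psi(x,\rho_{s-})\,d\nu.
\]
Finally, $L(x,b^n,\rho^n_t)\rho^n_t(x)$ converges to $L(x,b,\rho_t)\rho_t(x)$ in measure. Its absolute value is at most a fixed multiple of $1+|w^n|^2$, which converges in $L^1$. Hence the running costs converge as well.
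\end{proof}

An elementary triple describes a single particle. Take, independently, $\xi$ with law $\ov\rho_{t_0-}$, a Brownian motion $W$, and uniform variables $\Theta_0,\dots,\Theta_n$ on $[0,1]$. Solve, one grid interval at a time,
\begin{equation}\label{particle}
\begin{gathered}
dX_t=a_t\,dt+\sqrt2\,dW_t,\qquad X_{t_0}=\xi,\qquad a_t=b(t,X_t)1_{t<\tau},\\
\tau=\inf\big\{t_j:\ \Theta_j\,\rho_{t_j-}(X_{t_j})>\rho_{t_j}(X_{t_j})\big\}.
\end{gathered}
\end{equation}
If $\xi=\dagger$, then $X=\dagger$, $a=0$ and $\tau=\infty$. At time $t_j$, the density of the surviving particle is multiplied by $\rho_{t_j}/\rho_{t_j-}$. Between grid times, it solves the same Fokker--Planck equation as $\rho$, and this equation has smooth coefficients. By uniqueness and induction on $j$, this density is $\rho$. Consequently $(X,a,\tau)$, viewed as a population indexed by the underlying probability space, has triple $(\rho,b,\nu)$, and
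\begin{equation}\label{samecost}
\cJ(X,a,\tau)=J(\rho,b,\nu).
\end{equation}

\subsection*{The continuity of $U$}
For any It\^o process $dX_t=a_t\,dt+\sqrt2\,dW_t$ and any stopping time $\tau\ge t_0$, It\^o's formula for $e_k(X_{t\wedge\tau})$ gives
\begin{multline}\label{ito}
e_k(X_t)1_{t<\tau}-e_k(X_{t_0})-\int_{t_0}^t(\Delta e_k+a_s\cdot De_k)(X_s)1_{s<\tau}\,ds+e_k(X_\tau)1_{\tau\le t}\\
=\sqrt2\int_{t_0}^{t\wedge\tau}De_k(X_s)\cdot dW_s.
\end{multline}
The average of the left-hand side over a population is the $k$-th defect of its triple.

\begin{lemma}\label{lem.holder}
For $t_0\in[0,T]$ and $m,n\in\sub$, we have $|U(t_0,m)-U(t_0,n)|\le C\bd(m,n)^{1/2}$.
\end{lemma}

\begin{proof}
Take the triple given by Lemma \ref{lem.elem} for $(t_0,m)$ and $\eps\le1$, and its particle \eqref{particle}. By \eqref{jensen} and \eqref{samecost}, $\E\|a\|^2\le C$. Using \eqref{equiv}, couple $\xi$ with a variable $\xi'$ of law $\ov n$, independently of $(W,\Theta)$, so that $\E|\xi-\xi'|\le C(\bd(m,n)+\eps)$. Let
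\[
X'_t=\xi'+\int_{t_0}^ta_s\,ds+\sqrt2\,(W_t-W_{t_0}).
\]
Taking expectations in \eqref{ito} shows that the triple of $(X',a,\tau)$ is admissible, with initial value $n$. Also $|X_t-X'_t|=|\xi-\xi'|\le\sqrt d$. By \eqref{jensen}, Lemma \ref{lem.move} and the Cauchy--Schwarz inequality,
\[
U(t_0,n)\le\cJ(X',a,\tau)\le U(t_0,m)+\eps+C\big(\bd(m,n)+\eps\big)^{1/2}.
\]
Let $\eps\to0$ and exchange $m$ and $n$.
\end{proof}

\section{The mean field limit}\label{sec.limit}

We prove the two inequalities separately. In both, $(t_0,\bx)\in[0,T]\times\bT^N$ is arbitrary.

\begin{proposition}\label{prop.upper}
We have $V^N(t_0,\bx)\le U(t_0,m_{\bx})+C\eps_N$.
\end{proposition}

\begin{proof}
Take the triple given by Lemma \ref{lem.elem} for $(t_0,m_{\bx})$ and $\eps=\eps_N$. Let $(X^i,a^i,\tau^i)$, $1\le i\le N$, be independent copies of \eqref{particle}, driven by the $W^i$ and starting from $\bxi=(\xi^1,\dots,\xi^N)$. Once $\bxi$ and the uniform variables are frozen, they form a control for the particle problem. Hence $\E V^N(t_0,\bxi)\le\E\cJ^N$.

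If $m^N$ is replaced by $\rho$ in \eqref{costN}, the expectation becomes $J(\rho,b,\nu)$, by \eqref{samecost}. So \eqref{A} and symmetry give
\[
\E\cJ^N\le J(\rho,b,\nu)+C\,\E\Big[\int_{t_0}^T(1+|a^1_t|)\,\bd(m^N_t,\rho_t)\,dt+\bd(m^N_{\tau^1-},\rho_{\tau^1-})1_{\tau^1\le T}+\bd(m^N_T,\rho_T)\Big].
\]
Condition on the first particle, which fixes $a^1$ and $\tau^1$. Place the other particles at $\dagger$ once they are removed. They are then independent, with law $\ov\rho_t$ at any given time $t$ and $\ov\rho_{t-}$ just before it. By Lemma \ref{lem.sample}, each distance above has conditional expectation at most $C\eps_N$. Since $\E\|a^1\|^2\le C$ by \eqref{jensen}, we obtain $\E V^N(t_0,\bxi)\le U(t_0,m_{\bx})+C\eps_N$. The constant depends neither on the grid nor on the smoothness of $b$.

Finally, Lemmas \ref{lem.space} and \ref{lem.sample} give $V^N(t_0,\bx)\le\E V^N(t_0,\bxi)+C\eps_N$.
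\end{proof}

\begin{proposition}\label{prop.lower}
Let $\beta\in\{1/2,1\}$, and suppose that $|U(t,m)-U(t,n)|\le C\bd(m,n)^\beta$ for all $t,m,n$. Then $U(t_0,m_{\bx})\le V^N(t_0,\bx)+C\eps_N^\beta$.
\end{proposition}

\begin{proof}
Take an $\eps_N$-optimal control and put $Z=\frac1N\sum_i\|a^i\|$. By \eqref{jensen}, $\E Z^2\le C$. By \eqref{ito}, the triple of the realized population almost surely has the defects
\[
M^k_t=\frac{\sqrt2}N\sum_{i=1}^N\int_{t_0}^{t\wedge\tau^i}De_k(X^i_s)\cdot dW^i_s.
\]
They are continuous and vanish at $t_0$. The summands are orthogonal martingales, so Doob's inequality gives $\E\sup_t|M^k_t|^2\le C|k|^2/N$. Let $\kappa$ be as in Lemma \ref{lem.correct}, with $\eta=\eps_N$. By Minkowski's inequality and \eqref{heat},
\[
(\E\kappa^2)^{1/2}\le\eps_N+CN^{-1/2}\eps_N^{-d-1}\le C\eps_N.
\]
Thus Lemma \ref{lem.correct} applies to almost every realization. Together with \eqref{jensen}, it yields
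\[
U(t_0,m_{\bx})\le U(t_0,\rho_{t_0-})+C\kappa^\beta\le\cJ^N+C\kappa(1+Z)+C\kappa^\beta.
\]
Take expectations of the two outer terms and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.conv}]
By Lemma \ref{lem.holder}, Proposition \ref{prop.lower} applies with $\beta=1/2$. Together with Proposition \ref{prop.upper}, this gives
\[
\sup_{t,\bx}|V^N(t,\bx)-U(t,m_{\bx})|\le C\eps_N^{1/2},
\]
which already proves uniform convergence. By Lemma \ref{lem.sample}, every $m\in\sub$ is within $C\eps_N$ of some $m_{\bx}$. We may therefore let $N\to\infty$ in Lemma \ref{lem.space}, and find that $|U(t,m)-U(t,n)|\le C\bd(m,n)$. Proposition \ref{prop.lower} now applies with $\beta=1$, which gives the stated rate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lip}]
Lemmas \ref{lem.space} and \ref{lem.time} give the estimates for $V^{N,K}$, and only the second uses \eqref{M}. The estimates pass to $U$ as in the preceding proof.
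\end{proof}

\section{Viscosity solutions}\label{sec.visc}

In this section we assume both \eqref{A} and \eqref{M}. We first recall the definitions of \cite{CJS}.

A \emph{test function} is a map $\Phi:[0,T]\times\sub\to\R$ whose time derivative and linear derivative $\frac{\delta\Phi}{\delta m}$ are continuous, and for which $D_x\frac{\delta\Phi}{\delta m}$ and $D^2_x\frac{\delta\Phi}{\delta m}$ exist and are bounded and Lipschitz in $(m,x)$, uniformly in $t$. Consider the inequalities
\begin{equation}\label{decr}
\Phi(t,m)\le\Phi(t,n)+\int\big(\Psi(x,m)-\gamma\big)\,d(m-n)\qquad\text{for all }n\le m.
\end{equation}
A function is \emph{$\Psi$-non-increasing} if it satisfies \eqref{decr} everywhere with $\gamma=0$. It is \emph{locally $\Psi$-decreasing} at a point if, for some $\gamma>0$, it satisfies \eqref{decr} for all $(t,m)$ near that point.

\begin{definition}\label{def.visc}
Let $u:[0,T]\times\sub\to\R$ be continuous.

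(i) It is a sub-solution if it is $\Psi$-non-increasing, $u(T,\cdot)\le G_\Psi$, and, for each test function $\Phi$, we have $\cH[\Phi]\le0$ at every maximum point of $u-\Phi$ with $t<T$.

(ii) It is a super-solution if $u(T,\cdot)\ge G_\Psi$ and, for each test function $\Phi$, we have $\cH[\Phi]\ge0$ at every minimum point of $u-\Phi$ with $t<T$ at which $\Phi$ is locally $\Psi$-decreasing.

(iii) It is a solution if both (i) and (ii) hold.
\end{definition}

We need three simple facts. First, $\cH[\Phi]$ is continuous, because $(t,m)\mapsto\frac{\delta\Phi}{\delta m}(t,m,\cdot)$ is continuous into $C^2$ by the Arzel\`a--Ascoli theorem.

Second, for test functions $\Phi$ and $\Phi'$,
\begin{equation}\label{touch}
\cH[\Phi']\le\cH[\Phi]\quad\text{at every maximum point $(t,m)$ of $\Phi-\Phi'$ with $t<T$}.
\end{equation}
Indeed, $\partial_t(\Phi-\Phi')\le0$ there. Varying $m$ towards $m(\T^d)\delta_y$, for each $y$, shows that $\psi=\frac{\delta(\Phi-\Phi')}{\delta m}(t,m,\cdot)$ equals its maximum $m$-a.e. Hence $D\psi=0$ and $\Delta\psi\le0$ $m$-a.e.

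Third, extrema can be made strict. Fix an even integer $q>d+4$, and put $\Lambda=(1-\Delta)^{q/2}$ and $\|\cdot\|_{-q}=\|\Lambda^{-1}\cdot\|_{L^2}$. Adding to $\Phi$ a small multiple of $\pm(|t-\ov t|^2+\|m-m^*\|_{-q}^2)$ leaves $\cH[\Phi](\ov t,m^*)$ unchanged. It also preserves local $\Psi$-decrease, since this function is Lipschitz for $\bd$.

\subsection*{Sub-solutions lie below the value}

\begin{lemma}\label{lem.sub}
Every sub-solution $u$ satisfies $u\le U$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem.elem} and the continuity of $u$, it suffices to prove that $u(t_0,\rho_{t_0-})\le J(\rho,b,\nu)$ for elementary triples. The jumps at grid times are controlled by \eqref{decr} with $\gamma=0$, and $u(T,\cdot)\le G_\Psi\le G$. It remains to show that, on each open grid interval,
\begin{equation}\label{ode}
-\frac d{dt}u(t,\rho_t)\le\ell(t,\rho_t),\qquad\text{where }\ \ell(t,m)=\int L(x,b(t,x),m)\,dm.
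\end{equation}
We do so in the viscosity sense, which for continuous functions of one variable implies the integrated inequality.

Let $\chi$ be smooth, and let $u(t,\rho_t)-\chi(t)$ have a strict maximum over a compact subinterval $I$ at an interior point $\ov t$. Put
\[
\Phi(t,m)=\chi(t)+\frac1{2\eps}\|m-\rho_t\|_{-q}^2,
\]
and let $(t_\eps,m_\eps)$ maximize $u-\Phi$ over $I\times\sub$. By compactness and continuity, $(t_\eps,m_\eps)\to(\ov t,\rho_{\ov t})$ and $\eps^{-1}\|m_\eps-\rho_{t_\eps}\|^2_{-q}\to0$. The maximum becomes global if we replace $\Phi$ by $\zeta(t)\Phi+(1-\zeta(t))c$, where $c$ is a large constant and $\zeta$ is a cutoff supported in $I$ and equal to one near $t_\eps$. Thus $\cH[\Phi](t_\eps,m_\eps)\le0$.

Let $f=\Lambda^{-2}(m_\eps-\rho_{t_\eps})\in H^{q+2}$. The equation for $\rho$ and the bound $H(x,p,m)\ge-b\cdot p-L(x,b,m)$ give
\[
-\chi'(t_\eps)-\ell(t_\eps,m_\eps)\le\frac1\eps\int(\Delta f+b\cdot Df)\,d(m_\eps-\rho_{t_\eps})=\frac1\eps\int\Lambda(\Delta f+b\cdot Df)\,\Lambda f\,dx.
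\]
The Laplacian contributes a non-positive term. The commutator $[\Lambda,b\cdot D]$ is a differential operator of order at most $q$, and $\int(b\cdot D\Lambda f)\Lambda f=-\frac12\int(\dv b)|\Lambda f|^2$. So the right-hand side is at most $C_b\,\eps^{-1}\|m_\eps-\rho_{t_\eps}\|_{-q}^2$, with $C_b$ depending on $b$. Letting $\eps\to0$ proves \eqref{ode}.
\end{proof}

\subsection*{Smooth strict sub-solutions}
Theorem \ref{thm.conv} enters through the following lemma.

\begin{lemma}\label{lem.smooth}
There are test functions $\Phi_N\le U$, converging uniformly to $U$, which are locally $\Psi$-decreasing at every point and satisfy $\cH[\Phi_N]<0$ for $t<T$.
\end{lemma}

\begin{proof}
We define $V^N$ for $t\in[-1,T]$ by the same formula; Section \ref{sec.V} applies with horizon $T+1$. For a set $S$ of indices, let $\bx^{-S}$ be $\bx$ with those coordinates replaced by $\dagger$. Removing $S$ at once and then following any control for $\bx^{-S}$ gives, by \eqref{M},
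\begin{equation}\label{dp1}
V^N(t,\bx)\le V^N(t,\bx^{-S})+\frac1N\sum_{i\in S}\Psi(x^i,m_{\bx}).
\end{equation}
If $\bX$ starts from $\bx$ at time $t$ and has constant drifts $a^i\in\R^d$, then
\begin{equation}\label{dp2}
V^N(t,\bx)\le\E\Big[\int_t^{t+h}\frac1N\sum_iL(X^i_s,a^i,m_{\bX_s})\,ds+V^N(t+h,\bX_{t+h})\Big].
\end{equation}
To see this, switch at time $t+h$ to a nearly optimal control which depends only on later Brownian increments. By Lemmas \ref{lem.move} and \ref{lem.space} and the compactness of $\bT^N$, finitely many such controls serve all positions.

Let $v(t,\bx)$ be the average of $V^N(t-s,\bx-\by)$ against a smooth probability density supported in $\{0<s<\eps_N^2,\ \max_i|y^i|<\eps_N\}$. Then $v$ is smooth on each component of $[0,T]\times\bT^N$, with $|v-V^N|\le C\eps_N$ and $|D_{x^i}v|\le C/N$. By \eqref{A}, it satisfies \eqref{dp1} with $\Psi+C\eps_N$ in place of $\Psi$, and \eqref{dp2} with $L+C\eps_N(1+|a^i|)$ in place of $L$. Letting $h\to0$ gives, for $t<T$ and all $\bx$ and $a^1,\dots,a^N$,
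\begin{equation}\label{linear}
-\partial_tv-\sum_{x^i\ne\dagger}\Big(\Delta_{x^i}v+a^i\cdot D_{x^i}v+\frac1NL(x^i,a^i,m_{\bx})\Big)\le C\eps_N\big(1+\max_i|a^i|\big).
\end{equation}

Set $F(t,m)=\E\,v(t,\bxi)$, where $\bxi$ has law $\ov m^{\otimes N}$. This is a polynomial in $m$ with smooth kernels, and hence a test function. By Theorems \ref{thm.conv} and \ref{thm.lip} and Lemma \ref{lem.sample}, $|F-U|\le C\eps_N$. Writing $\bxi^{i,y}$ for $\bxi$ with $y$ in position $i$, we have
\[
\phi(y):=\frac{\delta F}{\delta m}(t,m,y)=\sum_i\E\big[v(t,\bxi^{i,y})-v(t,\bxi^{i,\dagger})\big],
\]
so $|D\phi|\le C$. Choose a Borel maximizer $\alpha(y)$ in the definition of $H(y,D\phi(y),m)$. By coercivity, $|\alpha|\le C$. Then \eqref{linear} and Lemma \ref{lem.sample} give
\[
\cH[F](t,m)=\E\Big[-\partial_tv-\sum_{\xi^i\ne\dagger}\Big(\Delta_{x^i}v+\alpha(\xi^i)\cdot D_{x^i}v+\frac1NL(\xi^i,\alpha(\xi^i),m)\Big)\Big]\le C\eps_N,
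\]
where the derivatives of $v$ are evaluated at $(t,\bxi)$.

Next let $n\le m$. Independently for each $i$ with $\xi^i\ne\dagger$, put $i$ in $S$ with probability $1-\frac{dn}{dm}(\xi^i)$. Then $\bxi^{-S}$ has law $\ov n^{\otimes N}$. Take expectations in the version of \eqref{dp1} satisfied by $v$, and apply Lemma \ref{lem.sample} to the $i$-th term conditionally on $(\xi^i,1_{i\in S})$. This gives
\[
F(t,m)\le F(t,n)+\int\big(\Psi(x,m)+C\eps_N\big)\,d(m-n).
\]
The function $\Phi_N=F-C_0\eps_N\big(1+T-t+m(\T^d)\big)$ therefore has all the required properties if the constant $C_0$ is large enough.
\end{proof}

\subsection*{The proof of Theorem \ref{thm.visc}}

\begin{proof}
The definition of $U$ gives $U(T,\cdot)=G_\Psi$. Let $u$ be a super-solution. By Lemma \ref{lem.smooth}, $u-\Phi_N$ can attain its minimum only at $t=T$, where it is non-negative. Hence $u\ge U$. In view of Lemma \ref{lem.sub}, it remains to show that $U$ is a solution.

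The function $U$ is continuous, and it is $\Psi$-non-increasing because the $\Phi_N$ are. Suppose that $U-\Phi$ has a strict maximum at a point with $t<T$. Maximum points of $\Phi_N-\Phi$ converge to it, and at those points $\cH[\Phi]\le\cH[\Phi_N]<0$ by \eqref{touch}. So $U$ is a sub-solution.

Suppose that $U$ is not a super-solution. Then some $U-\Phi$ has a strict minimum, equal to zero, at a point with $t<T$ where $\Phi$ is locally $\Psi$-decreasing and $\cH[\Phi]<0$. For small $\delta>0$, the set $\{\Phi+\delta\ge U\}$ lies in a neighborhood of this point on which $t<T$, $\cH[\Phi]<0$ and \eqref{decr} holds.

Let $u=\max\{U,\Phi+\delta\}$. Then $u(T,\cdot)=G_\Psi$. At each point, a function which realizes this maximum satisfies \eqref{decr} with $\gamma=0$, and it lies below $u$ everywhere. Hence $u$ is $\Psi$-non-increasing. A maximum point of $u-\Phi'$ is either a maximum point of $U-\Phi'$, or a maximum point of $\Phi-\Phi'$ at which $\cH[\Phi]<0$. If $t<T$ there, then in both cases $\cH[\Phi']\le0$, by the previous paragraph or by \eqref{touch}. Thus $u$ is a sub-solution which exceeds $U$ at a point, contradicting Lemma \ref{lem.sub}.
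\end{proof}

\end{document}
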